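# A Waldspurger–Waters Theorem for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer ReLU network with weight decay amounts to factorizing a completely positive program, with the width in the role of the rank. Prakhya, Birdal and Yurtsever, who introduced this program, asked whether the rank lower bound of Waldspurger and Waters for semidefinite programs has a counterpart that determines the width a network needs. We show that it does. With $n$ samples, $c$ outputs and $k=\min\{n,c\}$, the training loss has no spurious valleys above width $N=nk-\binom k2$. For typical Gaussian inputs of at least polylogarithmic dimension, every width up to $(1-o(1))N$ has a strict spurious local minimum on an open set of labels, even though the optimum is a single neuron. For suitably chosen inputs and $n\ge c+3$, the threshold is exactly $N$.

## 1 Introduction

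Large conic programs are often solved by replacing the matrix variable with a product of thin factors. For a semidefinite program (SDP) with $M$ constraints, about $\sqrt{2M}$ columns suffice to represent a solution (Barvinok, 1995; Pataki, 1998). Under smoothness assumptions and for generic costs, the same number removes all spurious local minima (Boumal et al., 2020). One might expect fewer columns to be enough when the solution has rank one. Waldspurger and Waters (2020) showed otherwise. For standard constraints such as those of MaxCut, and almost up to rank $\sqrt{2M}$, a positive-measure set of costs has both a unique rank-one solution and a spurious second-order critical point.

Prakhya et al. (2025) identified the training of two-layer ReLU networks with the factorization of a completely positive program, and showed that a width of about $2n^2$ represents its solutions. They closed by asking for an analogue of the Waldspurger–Waters bound. In their program the inputs determine the constraints and the labels determine the cost. An analogue should therefore fix natural inputs and then find an open set of bad labels.

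Our contributions are as follows:

- We prove such a theorem for Gaussian inputs and any number of outputs. A one-neuron optimum can coexist with a strict spurious local minimum at any width up to $(1-o(1))N$. This is about $n$ for scalar outputs and $n^2/2$ for $c\ge n$. In high dimension, the loss at the spurious minimum exceeds the optimum by a polynomial factor.
- We show that the bound is sharp. No dataset has a spurious valley at width $N+1$. For all $n\ge c+3$, some dataset with a one-neuron optimum has one at width exactly $N$.

Thus a quadratic width cannot be avoided in a landscape guarantee, even under the two assumptions that the inputs are random and the solution has rank one.

## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $t_\pm=\max\{\pm t,0\}$.

**Definition 1 (Training problem).** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $Y\in\mathbb R^{n\times c}$, and let $\gamma>0$. A network $\theta=(u_j,v_j)_{j=1}^m$ of width $m$ has output $\Psi(\theta)=\sum_j(Xu_j)_+v_j^\top$ and loss
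$$\mathcal L(\theta)=|\Psi(\theta)-Y|^2+\frac\gamma2\sum_{j=1}^m\big(|u_j|^2+|v_j|^2\big).$$
It is *optimal* if it minimizes $\mathcal L$ among networks of all widths.

**Fact 1** (Prakhya et al., 2025, Theorem 1 and its proof). *The feasible points of their completely positive program, called CP-NN, are exactly the finite sums $\sum_j\lambda_j\lambda_j^\top$ with $\lambda_j=((Xu_j)_+,(Xu_j)_-,u_j,v_j)$. The objective at such a point is $\mathcal L(\theta)$.*

**Definition 2 (Spurious valley).** A spurious valley at width $m$ is a connected component of a sublevel set of $\mathcal L$ that contains no optimal network.

**Definition 3 (Trap).** A trap is a non-optimal local minimum near which $\mathcal L$ is smooth and at which the Hessian is positive definite.

A trap forms a spurious valley by itself, and it attracts gradient flow from an open set of initializations.

## 3 The Width Threshold for Two-Layer ReLU Networks

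Throughout, we set
$$N=N(n,c)=\sum_{i=1}^n\min\{i,c\}=\begin{cases}nc-\binom c2,&c\le n,\\[2pt] \binom{n+1}2,&c\ge n.\end{cases}$$
We begin with the upper bound, which combines two classical arguments (see Section 4 and Appendix A).

**Proposition 1.** *If $m>N$, then $\mathcal L$ has no spurious valley, for any $X$, $Y$ and $\gamma>0$.*

Our main result is a matching lower bound on typical inputs.

**Theorem 1 (Gaussian inputs).** *Let $n\to\infty$, let $c=c(n)\ge1$ be arbitrary, and let $d=d(n)$ satisfy $\min\{n,d\}\ge(\log nd)^{1000}$. Let $X$ have i.i.d. centered Gaussian entries. With probability $1-o(1)$, for every $\gamma>0$ and every $1\le m\le(1-o(1))N$, there is a nonempty open set of labels $Y$ for which:*

1. *CP-NN has a unique solution, and this solution has rank one;*
2. *the loss at width $m$ has a trap;*
3. *if $d\ge200n$, the loss at the trap is at least $d^{1/20}/3$ times the optimal loss.*

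*Proof sketch.* Take $\gamma=2$. A trap with residual $Z$ arises from $m$ nondegenerate local maxima of $u\mapsto|Z^\top(Xu)_+|$ on the unit sphere. They must all have height exactly $1$, and the corresponding neurons must have linearly independent outputs. Up to rotations of the output space, $Z$ has only $N$ degrees of freedom, so nearly all of them must be used to create these ties.

We first put scalar labels on polylogarithmically many *seed* points, most of which can be switched on or off independently. This gives superpolynomially many local maxima. By pigeonhole, many of them have almost the same height.

The main step shows that, on these near-ties, the activations of most other points and their pairwise products are robustly linearly independent. A tiny change of $Z$ then turns $(1-o(1))N$ near-ties into exact ties. The change is small enough that the optimum remains a single neuron, which activates every seed. The full proof is in Appendix B. ∎

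**Remark 1.** For $c=1$, the objective of CP-NN depends on only $n+1$ linear functionals of the variable. The SDP analogy would suggest a threshold of order $\sqrt n$, whereas the true threshold is $(1+o(1))n$.

**Remark 2.** Proposition 1 cannot be extended to non-strict local minima. Splitting a neuron of one of our traps into positive multiples of itself preserves local minimality, by identity (1) below. Such minima therefore exist at every width.

### 3.1 The Exact Threshold

If the inputs may also be chosen, no asymptotics are needed.

**Theorem 2.** *Let $n\ge c+3$ and $d\ge n$. There is $X\in\mathbb R^{n\times d}$ such that, for every $\gamma>0$ and every $1\le m\le N$, conclusions 1 and 2 of Theorem 1 hold on a nonempty open set of labels.*

In this range Proposition 1 cannot be improved by even one neuron. The proof is in Appendix C.

## 4 Related Works

**Width needed to represent an optimum.** Jacot et al. (2022) proved that $n(n+1)$ neurons suffice and gave a dataset that needs $n^2/4$. Shenouda et al. (2024) obtained the upper bound $\min\{n^2,nc\}$. These results concern the size of the optimum, which in our examples is one neuron.

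**Width needed to remove valleys.** Proposition 1 frees a neuron and then uses it to descend, as in Burer and Monteiro (2005) and Haeffele and Vidal (2017). Venturi et al. (2019) studied spurious valleys without regularization. With weight decay, Kim et al. (2025) obtained a benign landscape from width $nc+1$. The sharper count $N$ is the one that bounds the support of optimal experimental designs (Chernoff, 1953). Our contribution is the matching lower bounds.

**Spurious minima of ReLU networks.** Safran and Shamir (2018) certified spurious minima of a teacher–student population loss. Zimmermann et al. (2026) constructed one that is strict at width three and persists as a flat minimum at all larger widths. A recent preprint (arXiv:2612.36301) treats local minima of every effective width in shallow ReLU regression. Boursier et al. (2025) studied the width at which most activation regions are free of spurious minima. We instead locate the last width at which a strict spurious minimum can coexist with a rank-one optimum, as a function of $n$ and $c$.

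**Other related works.** Our test functions are Legendre polynomials divided by the Gaussian density and evaluated along nearly orthogonal directions. This device comes from statistical query lower bounds (Diakonikolas et al., 2017). We use it to bound a least singular value.

## 5 Conclusions and Future Directions

The Waldspurger–Waters phenomenon holds for CP-NN, with threshold $N(n,c)$. Neither random inputs nor a rank-one solution changes the leading term.

**Limitations.** The labels are adversarial, as the costs are in the SDP result. Our traps have small weights, and we do not claim that random initialization is likely to reach them. Theorem 1 is asymptotic, and its constants are far from practical.

**Future work.** It remains open whether Theorem 1 holds in fixed dimension, and whether its factor $1-o(1)$ can be removed.

## References

- A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
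- N. Boumal, V. Voroninski, A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 2020.
- E. Boursier, M. Bowditch, M. Englert, R. Lazić. Favorability of loss landscape with weight decay requires both large overparametrization and initialization. arXiv:2505.22578, 2025.
- S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.
- H. Chernoff. Locally optimal designs for estimating parameters. *Ann. Math. Statist.*, 1953.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*, 2022.
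- S. Kim, A. Mishkin, M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025.
- *Local attraction to every effective width in shallow ReLU regression.* arXiv:2612.36301, 2026.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- K. Prakhya, T. Birdal, A. Yurtsever. Convex formulations for training two-layer ReLU neural networks. *ICLR*, 2025. arXiv:2410.22311.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks. *JMLR*, 2024.
- L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 2020.
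- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

# Appendix

## A Proof of Proposition 1

Rescaling the labels and weights reduces every statement to $\gamma=2$, which we assume from now on. For $Z\in\mathbb R^{n\times c}$ with rows $z_i$, define
$$q_Z(u,v)=|u|^2+|v|^2-2(Xu)_+^\top Zv,\qquad \mathcal D=\{Z:q_Z\ge0\},\qquad M_S(Z)=\sum_{i\in S}x_iz_i^\top .$$
The set $\mathcal D$ is closed and convex. If $Z\in\mathcal D$, every zero of $q_Z$ has $|u|=|v|$. The *pattern* of $u$ is $S=\{i:x_i\cdot u>0\}$, and for this $S$ we have $q_Z(u,v)=|u|^2+|v|^2-2u^\top M_S(Z)v$. Expanding squares gives, for all $Z$ and $\theta$,
$$\mathcal L(\theta)=D(Z)+|\Psi(\theta)+Z-Y|^2+\sum_jq_Z(u_j,v_j),\qquad D(Z)=|Y|^2-|Y-Z|^2.\tag{1}$$

*Proof of Proposition 1.* A component of a sublevel set is compact. Let $\theta$ minimize $\mathcal L$ on it, and put $Z=Y-\Psi(\theta)$ and $\alpha_j=(Xu_j)_+$. The derivatives of $\mathcal L$ in $v_j$ and along the rescaling $(tu_j,v_j/t)$ vanish. Hence $v_j=Z^\top\alpha_j$ and $|u_j|=|v_j|$. It follows that $q_Z(u_j,v_j)=0$ and $\mathcal L(\theta)=D(Z)$.

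The matrices $\alpha_jv_j^\top=\alpha_j\alpha_j^\top Z$ lie in $\{AZ:A=A^\top\}$. If $Z$ has rank $r$, this space has dimension $\binom{n+1}2-\binom{n-r+1}2\le N$. Since $m>N$, there is a relation $\sum_j\tau_j\alpha_jv_j^\top=0$ with $\min_j\tau_j=-1$. Multiply neuron $j$ by $\sqrt{1+t\tau_j}$ for $0\le t\le1$. By (1), the output and the loss stay constant, and one neuron ends at zero.

Suppose that $q_Z(u,v)<0$ for some pair. Replacing the zero neuron by $\sqrt t\,(u,v)$ changes the loss by $tq_Z(u,v)+O(t^2)$, which contradicts minimality on the component. Thus $Z\in\mathcal D$, and (1) shows that every network has loss at least $D(Z)=\mathcal L(\theta)$. ∎

We record two consequences of (1) for later use.

**Lemma 1.** *Let $Z^\star$ be the projection of $Y$ onto $\mathcal D$. A network is optimal if and only if its output is $Y-Z^\star$ and all its neurons are zeros of $q_{Z^\star}$.*

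*Proof.* By (1) and the preceding proof, the optimal loss is $\max_{\mathcal D}D=D(Z^\star)$. Now apply (1) with $Z=Z^\star$. ∎

**Lemma 2.** *Let $u_1,\dots,u_m$ be unit vectors with patterns $S_j$, such that no $Xu_j$ has a zero entry. Suppose that the top singular value of each $M_{S_j}(Z)$ is simple and equal to $1$, with singular vectors $(u_j,v_j)$. Suppose also that the matrices $G_j=(Xu_j)_+v_j^\top$ are linearly independent. Then, for every $t>0$, the network $(\sqrt t\,u_j,\sqrt t\,v_j)_j$ is a smooth local minimum with positive definite Hessian for $Y=Z+t\sum_jG_j$. Such a minimum, with the same patterns, exists for all nearby $Y$.*

*Proof.* Near neuron $j$, the function $q_Z$ is a positive semidefinite quadratic form whose kernel is spanned by $(u_j,v_j)$. By (1), the network is a local minimum. A null direction of the Hessian must only rescale neurons and must preserve the output to first order. Independence of the $G_j$ forces it to vanish. The last claim follows from the implicit function theorem. ∎

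## B Proof of Theorem 1

Scaling $X$ only changes $\gamma$, so we take $x_i\sim\mathcal N(0,I/d)$. Put
$$\ell=\log(nd),\qquad s=\lceil\ell^{40}\rceil,\qquad \rho=s^{-1/4},\qquad \eta=\exp(-\ell^2).$$
We write "poly" for $\exp(O(\ell))$ and $\tilde O(t)$ for a quantity bounded by $\mathrm{poly}\cdot t$. A quantity is *negligible* if it is $\exp(-\omega(\ell))$; for example, $\eta$ is negligible. "W.h.p." means with probability $1-o(1)$. All estimates are uniform in $c$ and $m$. W.h.p. every row satisfies $|x_i|\le2$.

### B.1 The seeds

Fix one row $x_0$. Call another row $x$ *eligible* if $x\cdot x_0/|x_0|\le-\sqrt{(\log n)/d}$. The number $B$ of eligible rows is binomial, with mean at least $n^{0.4}$.

Consider the model in which $s+1$ uniformly chosen rows are conditioned to be eligible. Its density with respect to the original model is $\binom B{s+1}/\mathbb E\binom B{s+1}$. This tends to $1$ in probability because $s=o(\sqrt{\mathbb EB})$, so the two models are at total variation distance $o(1)$.

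We may therefore assume that $x_1,\dots,x_{s+1}$ are conditioned to be eligible. We call $x_0,\dots,x_{s+1}$ the *seeds* and collect them in $X_{\rm s}$. The remaining *free* rows form a Gaussian matrix $X_{\rm f}$ that is independent of the seeds. W.h.p. the components of $x_1,\dots,x_{s+1}$ along $x_0$ have size at most $2\sqrt{(\log n)/d}$, and all entries of $X_{\rm s}X_{\rm s}^\top-I$ have size at most $\ell/\sqrt d$. Hence
$$\|X_{\rm s}X_{\rm s}^\top-I\|=O(d^{-0.45}).\tag{2}$$

For $\sigma\in\{\pm1\}^s$, define
$$p_\sigma=10\sqrt s\,x_0+\sum_{i:\sigma_i=1}x_i,\qquad u_\sigma=\frac{p_\sigma}{|p_\sigma|},\qquad b_\sigma=\big((x_i\cdot u_\sigma)_+\big)_{i=1}^s.$$
Let $\Pi$ be the projection onto the span of $x_0$ and $\sum_{i=1}^sx_i$. Write $(I-\Pi)u_\sigma=\vartheta_\sigma\bar u_\sigma$, where $|\bar u_\sigma|=1$ and $\vartheta_\sigma\ge0$.

**Lemma 3.** *W.h.p. there are a set $\mathcal C\subseteq\{\pm1\}^s$ of size at least $\eta^{-4}$ and a number $H$ with $H^2=(100.5+o(1))s$, both depending only on the seeds, such that for all distinct $\sigma,\sigma'\in\mathcal C$:*

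- *(a) $|p_\sigma|^2/H^2=1+\eta^3h_\sigma$ with $|h_\sigma|\le1$.*
- *(b) The seeds active at $u_\sigma$ are $x_0$ and those with $\sigma_i=1$. Every seed has $|x_i\cdot u_\sigma|\ge1/\mathrm{poly}$.*
- *(c) $\vartheta_\sigma=\Theta(1)$ and $\bar u_\sigma\cdot\bar u_{\sigma'}=O(\rho)$.*
- *(d) $|b_\sigma|=\Theta(1)$, and the cosine between $b_\sigma$ and $b_{\sigma'}$ is $1/2+o(1)$.*

*Proof.* Fix $\sigma$ and a seed $x_j$ that does not occur in $p_\sigma$. Put $\delta=\sqrt{s(\log n)/d}$, and split $x_j\cdot p_\sigma$ into three parts. The term $10\sqrt s\,x_j\cdot x_0$ is at most $-9\delta$. The components of the other summands along $x_0$ contribute at most $4\delta^2=o(\delta)$. Given the other seeds, the remainder is a centered Gaussian, w.h.p. of variance at most $2s/d$. It then exceeds $4\delta$ with probability at most $n^{-4}$.

By a union bound over $j$ and Markov's inequality, w.h.p. at least half of all $\sigma$ satisfy both $|\sum_i\sigma_i|\le\rho s$ and $x_j\cdot p_\sigma\le-\delta$ for every such $j$. By (2), we also have $x_0\cdot p_\sigma\ge1$, and $x_i\cdot p_\sigma=1+o(1)$ when $\sigma_i=1$. So these $\sigma$ satisfy (b).

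Choose greedily among them a family with $|\sigma\cdot\sigma'|\le\rho s$ for all pairs. By Hoeffding's inequality, each choice excludes a fraction at most $2\exp(-\sqrt s/2)$ of the cube. The family therefore has at least $\eta^{-7}$ members.

Now $p_\sigma=10\sqrt s\,x_0+\frac12\sum_ix_i+\frac12\sum_i\sigma_ix_i$, and (2) gives $|\Pi\sum_i\sigma_ix_i|=O(\rho\sqrt s)$. This yields (c) and $|p_\sigma|^2=(100.5+o(1))s$. Each member has $(1/2+o(1))s$ positive entries and two members share $(1/4+o(1))s$ of them, which gives (d). Pigeonholing the values $|p_\sigma|^2$ into at most $\eta^{-3}$ intervals gives (a). ∎

Define seed labels $y_0=10\sqrt s/H$ and $y_1=\dots=y_s=1/H$. Set $y_{s+1}=d^{1/20}$ if $d\ge200n$, and $y_{s+1}=1/H$ otherwise. Let $Y_0\in\mathbb R^{n\times c}$ have $y$ in the seed rows of its first column and zeros elsewhere.

### B.2 The optimum is a single neuron

**Lemma 4.** *W.h.p. the following holds whenever $|Y-Y_0|\le\eta$. CP-NN has a unique solution, it has rank one, and its neuron activates every seed. If $d\ge200n$, the optimal loss is at most $2.1\,d^{1/20}$.*

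*Proof.* Write $X_{\rm s}^\top y=\beta e$ with $|e|=1$ and $\beta>0$. By (2), $\beta=(1+o(1))|y|$. Thus $1.002<\beta<1.003$ if $d<200n$, and $\beta\sim d^{1/20}$ otherwise. Moreover,
$$\beta\,x_i\cdot e=y_i+O(d^{-0.4}),\qquad x_i\cdot e=\Omega(d^{-0.07})\qquad\text{for every seed}.\tag{3}$$
We write $\hat w=w/|w|$.

*Step 1: two convex problems.* Let $w$ and $w'$ minimize
$$w^\top Qw-2\beta\,e\cdot w+|(X_{\rm f}w)_+|^2+2|w|$$
for $Q=X_{\rm s}^\top X_{\rm s}$ and $Q=ee^\top$, respectively. Both objectives are coercive, and their minimizers are nonzero because $\beta>1$. The stationarity equation is
$$\hat w+Qw+X_{\rm f}^\top(X_{\rm f}w)_+=\beta e.\tag{4}$$
Suppose that $w_1$ solves (4) and that $w_2\ne0$ solves it up to an error $\varepsilon$. Pair the difference of the two equations with $w_1-w_2$. Since $t\mapsto t_+$ is monotone, we get
$$\tfrac12(|w_1|+|w_2|)\,|\hat w_1-\hat w_2|^2+(w_1-w_2)^\top Q(w_1-w_2)\le|\varepsilon|\,(|w_1|+|w_2|).\tag{5}$$
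In particular, the direction of each minimizer is unique.

*Step 2: locating $w'$.* Put $\mu=e\cdot\hat w'$ and $\beta'=\beta-e\cdot w'$. Pairing (4) with $\hat w'$ gives $\beta'\mu\ge1$. This forces $\mu>0$ and $1\le\beta'\le\beta$.

If $d\ge200n$, then w.h.p. $\ker X_{\rm f}$ contains a unit vector $\bar e$ with $e\cdot\bar e\ge\sqrt{0.995}-o(1)$. Pairing (4) with $\bar e$ gives $\beta'\,e\cdot\bar e\le1$. So in both regimes
$$1\le\beta'\le1.003,\qquad \mu\ge1/1.003,\qquad |w'|\le2\beta .$$
Given the seeds, the law of $\hat w'$ is invariant under rotations that fix $e$. Hence w.h.p. $|x_i\cdot(\hat w'-\mu e)|\le\ell/\sqrt d$ for all seeds.

*Step 3: locating $w$.* By Step 2 and (2), $w'$ solves the equation of $w$ up to an error $O(d^{-0.4})$. Comparing objectives with the zero vector gives $|w|\le|y|^2/2=O(d^{0.1})$. So (5) bounds both $|\hat w-\hat w'|$ and $|X_{\rm s}(w-w')|$ by $O(d^{-0.15})$.

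Set $r=y-X_{\rm s}w$ and $a=(X_{\rm f}w)_+$. By (3), uniformly over the seeds,
$$x_i\cdot\hat w=(\mu+o(1))\,x_i\cdot e,\qquad r_i=(\beta'+o(1))\,x_i\cdot e.\tag{6}$$
Thus $0<r_i\le1.01\,x_i\cdot\hat w$ and $X_{\rm s}^\top r=\beta'e+o(1)$. We also have $|\hat w-e|\le0.08$. Equation (4) now reads $X_{\rm s}^\top r-X_{\rm f}^\top a=\hat w$.

*Step 4: a dual certificate.* For a unit vector $u$, let $f(u)=r\cdot(X_{\rm s}u)_+-a\cdot(X_{\rm f}u)_+$. Then $f(\hat w)=1$. Since $(x_i\cdot\hat w)(x_i\cdot u)_-\le\frac14(x_i\cdot(u-\hat w))^2$ for every seed,
$$f(u)\le\hat w\cdot u+r\cdot(X_{\rm s}u)_-\le1-\tfrac12|u-\hat w|^2+0.3\,|u-\hat w|^2.$$

For a lower bound we use $f(u)\ge-|a|\,\|X_{\rm f}\|$. Step 3 gives $|X_{\rm f}^\top a|\le0.1$ and $|a|\,|(X_{\rm f}\hat w)_+|=\hat w\cdot X_{\rm f}^\top a\le0.004$. Put $\nu=\sqrt{n/d}$. The standard singular value bounds for Gaussian matrices give the following w.h.p.

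- If $\nu\le1/2$, the singular values of $X_{\rm f}$ lie in $[0.49,1.51]$. Hence $|a|\le0.21$ and $|a|\,\|X_{\rm f}\|\le0.32$.
- If $\nu>1/2$, then $\|X_{\rm f}\|\le3.1\nu$ and $|(X_{\rm f}e)_+|\ge0.7\nu$. Hence $|(X_{\rm f}\hat w)_+|\ge0.45\nu$ and $|a|\,\|X_{\rm f}\|\le0.03$.

Combining the upper and lower bounds,
$$|f(u)|\le1-\tfrac18|u-\hat w|^2 .\tag{7}$$
Let $Z_0$ have first column $(r,-a)$ and zeros elsewhere. By (7), $Z_0\in\mathcal D$. By (1), the neuron with $u=\sqrt{|w|}\,\hat w$ and $v=(\sqrt{|w|},0,\dots,0)$ is optimal for $Y_0$. By Lemma 1, $Z_0$ is the projection of $Y_0$ onto $\mathcal D$.

*Step 5: a margin.* Let $w_{(i)}$ be the analogue of $w$ with the free row $x_i$ deleted. Suppose that $|x_i\cdot\hat w|\le(nd)^{-5}$. Then $w$ almost solves the equation of $w_{(i)}$, and (5) gives $|x_i\cdot\hat w_{(i)}|=O((nd)^{-2})$. Since $\hat w_{(i)}$ is independent of $x_i$, this has probability $O(\sqrt d\,(nd)^{-2})$. So w.h.p. all rows satisfy $|x_i\cdot\hat w|>(nd)^{-5}$.

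*Step 6: nearby labels.* If $|Y-Y_0|\le\eta$, the projection $Z^\star$ of $Y$ onto $\mathcal D$ satisfies $|Z^\star-Z_0|\le\eta$. Let $u,v$ be unit vectors with $q_{Z^\star}(u,v)=0$. Then $|f(u)|\ge1-\tilde O(\eta)$, so $|u-\hat w|$ is negligible by (7). By Step 5, $u$ has the same pattern $S$ as $\hat w$, and $Xu$ has no zero entry.

As $(u,v)$ minimizes $q_{Z^\star}$, it is a singular pair of $M_S(Z^\star)$ with singular value $1$. This matrix is negligibly far from the rank-one matrix $M_S(Z_0)$. The pair is therefore unique up to sign, and its proximity to $\hat w$ fixes the sign.

The optimal output is nonzero, because $y\cdot(X_{\rm s}e)_+=\beta>1.002$ implies $Y\notin\mathcal D$. Lemma 1 and Fact 1 now give a unique solution of rank one. By (6), its neuron activates every seed.

Finally, let $d\ge200n$. From $r_i>0$, (3) and (6) we get $|w|\le(1+o(1))\beta/\mu$. The neuron of Step 4 then has loss $O(1)+2|w|\le2.1\,d^{1/20}$ on $Y$. ∎

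### B.3 Near-ties with independent activations

Condition on the seeds and on $\Pi x_i$ for every free row. The free rows remain independent. W.h.p. $n'=(1-o(1))n$ of them satisfy $\sqrt d\,|\Pi x_i|\le(\log\ell)^{1/4}$; call these $x'_1,\dots,x'_{n'}$.

Let $k'=\min\{c,n'\}$. Let $\mathcal I$ consist of all singletons in $[n']$ and all pairs $\{a,j\}$ with $a<k'$ and $a<j\le n'$. Then $|\mathcal I|=N(n',c)=(1-o(1))N$. For $\sigma\in\mathcal C$ and $I\in\mathcal I$, put
$$\phi_{i\sigma}=\min\{(x'_i\cdot u_\sigma)_+,2\},\qquad \phi_{I\sigma}=\prod_{i\in I}\phi_{i\sigma}.$$
The truncation has no effect when all rows have norm at most $2$. For $\zeta\in\mathbb R^s$, define
$$\Gamma_\sigma=h_\sigma+2\,\zeta\cdot b_\sigma+\eta\sum_{a<k'}\phi_{a\sigma}^2 .$$
This quantity will measure how far the height of the local maximum near $u_\sigma$ is from $1$. Call $\sigma$ *usable* if $|\Gamma_\sigma|\le\eta^3$ and $|x_i\cdot u_\sigma|\ge\eta$ for every free row.

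**Lemma 5.** *W.h.p. there are $\zeta$ with $|\zeta|\le s$ and $\mathcal I'\subseteq\mathcal I$ of size $(1-o(1))N$ with the following property. For any $m$ indices in $\mathcal I'$, there are $m$ usable $\sigma$ such that the $m\times m$ matrix $\Phi=(\phi_{I\sigma})_{\sigma,I}$ satisfies $\|\Phi^{-1}\|\le\mathrm{poly}$.*

*Proof.* The set of usable $\sigma$ depends on the free rows. We control this dependence by choosing $\zeta$ at random.

*Step 1: a second-moment inequality.* Let $\zeta$ be an independent standard Gaussian vector, and set $\chi_\sigma=(2\eta^3)^{-1}\mathbf 1[|\Gamma_\sigma|\le\eta^3]$. Write $\langle\cdot\rangle$ for the average over $\mathcal C$.

By Lemma 3(d), the pair $(2\zeta\cdot b_\sigma,2\zeta\cdot b_{\sigma'})$ has a uniformly bounded and Lipschitz density for $\sigma\neq\sigma'$. The last term of $\Gamma_\sigma$ is at most $4n\eta$. So, for every value of the free rows,
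$$\mathbb E_\zeta\chi_\sigma=\Theta(1),\qquad \mathbb E_\zeta\chi_\sigma^2=O(\eta^{-3}),\qquad \mathbb E_\zeta\chi_\sigma\chi_{\sigma'}=\kappa_{\sigma\sigma'}+\tilde O(\eta).$$
Here $\kappa_{\sigma\sigma'}=O(1)$ is the density at $(-h_\sigma,-h_{\sigma'})$, which does not depend on the free rows.

Recall that $|\mathcal C|\ge\eta^{-4}$. The Paley–Zygmund inequality gives a constant $c_0>0$ with $\Pr_\zeta[\langle\chi\rangle\ge c_0]\ge c_0$ for every value of the free rows. Also, for any functions $F_\sigma$ of the free rows with $|F_\sigma|\le\mathrm{poly}$,
$$\mathbb E\langle\chi F\rangle^2\le O(1)\max_{\sigma\ne\sigma'}\big|\mathbb EF_\sigma F_{\sigma'}\big|+\tilde O(\eta).\tag{8}$$

*Step 2: test functions.* We can write $x'_i\cdot u_\sigma=\vartheta_\sigma t_{i\sigma}/\sqrt d$ with $t_{i\sigma}=g_{i\sigma}+a_{i\sigma}$. Here $g_{i\sigma}=\sqrt d\,x'_i\cdot\bar u_\sigma$ is standard normal, and $a_{i\sigma}=O((\log\ell)^{1/4})$ is fixed by the conditioning.

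Let $P_J$ be the Legendre polynomial of degree $J=2\lceil\ell\rceil$. It satisfies $|P_J|\le1$ on $[-1,1]$ and $|P_J(0)|\ge1/(J+1)$. Therefore
$$\pi_J:=\int_0^1tP_J(t)\,dt=-\frac{P_J(0)}{(J-1)(J+2)}$$
has size $\Omega(\ell^{-3})$. Define
$$T_{i\sigma}=\frac{\sqrt{2\pi d}}{\vartheta_\sigma\pi_J}\,\exp(g_{i\sigma}^2/2)\,P_J(t_{i\sigma})\,\mathbf 1[|t_{i\sigma}|\le1],\qquad T_{I\sigma}=\prod_{i\in I}T_{i\sigma}.$$
By construction, $T_{i\sigma}$ is orthogonal to all polynomials in $g_{i\sigma}$ of degree less than $J$. Moreover $\mathbb ET_{i\sigma}\phi_{i\sigma}=1$, $|T_{i\sigma}|\le\sqrt d\,\ell^4$ and $|T_{i\sigma}\phi_{i\sigma}|\le\ell^4$ for large $n$.

For $\sigma\ne\sigma'$, the variables $g_{i\sigma}$ and $g_{i\sigma'}$ have correlation $O(\rho)$. Hermite components of different degrees are uncorrelated, and those of degree $j$ have correlation $O(\rho)^j$. Hence
$$|\mathbb ET_{i\sigma}T_{i\sigma'}|\le O(\rho)^Jd\,\ell^8,\qquad \big|\mathrm{Cov}(T_{i\sigma}\phi_{i\sigma},T_{i\sigma'}\phi_{i\sigma'})\big|=O(\rho\ell^8)=o(1).\tag{9}$$
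The first bound is negligible.

*Step 3: an almost triangular matrix.* Let $A_{II'}=\langle\chi T_I\phi_{I'}\rangle$. The expectations on the right of (8) factor over the rows.

If $I\not\subseteq I'$, a row in $I\setminus I'$ contributes the first quantity in (9), so $\mathbb EA_{II'}^2$ is negligible. For the diagonal, apply (8) to $F=T_I\phi_I-1$. The second bound in (9) gives $\mathbb E(A_{II}-\langle\chi\rangle)^2=o(1)$. Also, each $\sigma$ violates the margin condition $|x_i\cdot u_\sigma|\ge\eta$ with probability $O(n\sqrt d\,\eta)$.

By Markov's inequality, the following hold jointly w.h.p. over $\zeta$ and the free rows:

- every $A_{II'}$ with $I\not\subseteq I'$ is negligible;
- $|A_{II}-\langle\chi\rangle|\le c_0/2$ for all $I$ in a set $\mathcal I'$ of size $(1-o(1))|\mathcal I|$;
- the $\sigma$ that violate the margin condition contribute negligibly to $\langle\chi\rangle$;
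- $\langle\chi\rangle\le n$ and $|\zeta|\le s$.

By Fubini's theorem, w.h.p. over the free rows, these events have $\zeta$-probability greater than $1-c_0$. We can therefore fix $\zeta$ satisfying them together with $\langle\chi\rangle\ge c_0$.

Restrict $A$ to $\mathcal I'$ and list singletons before pairs. Up to a negligible error, $A$ is a $2\times2$ block triangular matrix with entries at most poly. Its two diagonal blocks are diagonal, with entries at least $c_0/2$. Hence $\|A^{-1}\|\le\mathrm{poly}$.

*Step 4: choosing the rows.* For a unit vector $\xi$ supported on the given $m$ indices,
$$\frac1{\mathrm{poly}}\le|A\xi|\le\mathrm{poly}\cdot\max_{\sigma\ \mathrm{usable}}\Big|\sum_I\xi_I\phi_{I\sigma}\Big|+\text{negligible}.$$
So the rows $(\phi_{I\sigma})_I$ of usable $\sigma$ span $\mathbb R^m$. Choose $m$ of them to maximize $|\det\Phi|$. By Cramer's rule, every usable row is a combination of these with coefficients in $[-1,1]$. Therefore $|\Phi\xi|\ge1/\mathrm{poly}$. ∎

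### B.4 From near-ties to a trap

*Proof of Theorem 1.* Fix $m\le|\mathcal I'|$. Choose $m$ indices in $\mathcal I'$ and the $m$ usable $\sigma$ from Lemma 5. Let $\xi$ be supported on these indices, with $|\xi|\le\eta$. Form $Z(\xi)$ by adding the following entries to $Y_0$:

- in column $1$, add $\eta^3\zeta_i$ at the seed $x_i$ for $1\le i\le s$, and $\eta^4\xi_{\{i\}}$ at each $x'_i$;
- in column $a+1$, for $1\le a<k'$, add $\eta^2$ at $x'_a$, and $\eta^2\xi_{\{a,j\}}$ at $x'_j$ for $j>a$.

Let $S$ be the pattern of a chosen $u_\sigma$, and write $M_\sigma=M_S(Z(\xi))=[\,p\ \ R\,]$, where $p$ is the first column. Then $p=p_\sigma/H+\tilde O(\eta^3)$ and $\|R\|=\tilde O(\eta^2)$. Direct expansion gives
$$|p|^2=1+\eta^3(h_\sigma+2\zeta\cdot b_\sigma)+2\eta^4\sum_i\xi_{\{i\}}\phi_{i\sigma}+\tilde O(\eta^6),$$
$$|R^\top u_\sigma|^2=\eta^4\sum_{a<k'}\Big(\phi_{a\sigma}+\sum_{j>a}\xi_{\{a,j\}}\phi_{j\sigma}\Big)^2 .$$
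The top eigenvalue of $pp^\top+RR^\top$ is simple and equals $|p|^2+|R^\top p|^2/|p|^2+O(\|R\|^4)$. Replacing $p/|p|$ by $u_\sigma$ in the middle term costs $\tilde O(\eta^7)$. Hence
$$\|M_\sigma\|^2-1=\eta^3\Gamma_\sigma+2\eta^4(\Phi\xi)_\sigma+\tilde O(\eta^6).$$

Since $|\Gamma_\sigma|\le\eta^3$, the vector $W(\xi)$ with entries $(\|M_\sigma\|^2-1)/(2\eta^4)$ equals $\Phi\xi+\tilde O(\eta^2)$. The continuous map $\xi\mapsto\xi-\Phi^{-1}W(\xi)$ therefore sends the ball $|\xi|\le\eta$ into itself. Brouwer's theorem gives a $\xi$ with $\|M_\sigma\|=1$ for all $m$ chosen $\sigma$.

The top left singular vector of $M_\sigma$ is $u=u_\sigma+\tilde O(\eta^3)$. By usability and Lemma 3(b), it has pattern $S$, and $Xu$ has no zero entry. The right singular vector $v=M_\sigma^\top u$ has $v_1=1+\tilde O(\eta)$ and $v_{a+1}=\eta^2(\phi_{a\sigma}+\tilde O(\eta))$.

Consider the entries of $(Xu)_+v^\top$ at the positions of the chosen $\xi_I$, and divide those outside column $1$ by $\eta^2$. They form the row of $\Phi$ indexed by $\sigma$, up to $\tilde O(\eta)$. So the $m$ matrices $(Xu)_+v^\top$ are linearly independent.

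Apply Lemma 2 with $t$ small. Since $|Z(\xi)-Y_0|=\tilde O(\eta^2)$, we obtain an open set of labels within distance $\eta$ of $Y_0$. Each of them has a smooth local minimum of width $m$ with positive definite Hessian.

Lemma 4 gives conclusion 1. No neuron of the local minimum activates $x_{s+1}$, whereas the optimal neuron does. The minimum is therefore a trap, which is conclusion 2. If $d\ge200n$, the unfitted label of $x_{s+1}$ contributes at least $(d^{1/20}-\eta)^2$ to its loss. Comparison with Lemma 4 gives conclusion 3. ∎

## C Proof of Theorem 2

It suffices to take $d=n$, since $X$ can be padded with zero columns. Write $\mathbf 1_S$ for an indicator vector and $\circ$ for the entrywise product.

**Lemma 6.** *There are $K\succ0$, a symmetric matrix $\Delta$, and $Z_0\in\mathcal D$ for $X=K^{1/2}$, with the following properties.*

- *(a) The unit zeros of $q_{Z_0}$ are pairs $(u_S,v_S)$ indexed by a family $\mathcal S$ of patterns. The vector $Xu_S$ is positive on $S$ and negative off $S$.*
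- *(b) The matrices $G_S=(Xu_S)_+v_S^\top$ have pairwise positive inner products. Their span has a basis indexed by some $\mathcal B\subset\mathcal S$ with $|\mathcal B|=N$.*
- *(c) Let $y_S=\mathbf 1_S\circ Z_0v_S$ and $\delta_S=\frac12y_S^\top\Delta y_S$. For $S\in\mathcal S\setminus\mathcal B$, expand $G_S=\sum_{S'\in\mathcal B}a_{S'}G_{S'}$. Then $\delta_S-\sum a_{S'}\delta_{S'}$ is positive for exactly one such pattern $S_\star$, and negative for the others.*

*Proof.* Suppose first that $c\ge2$.

*Step 1: a construction on $c$ points.* Put $\kappa=2/c$, $M=c+3$ and
$$f(j)=\frac j{j+\kappa}+\frac{c-j}{M+\kappa}.$$
The function $f$ is strictly concave and $f(1)=f(2)$, so its maximizers among nonnegative integers are $1$ and $2$. Define the $c\times c$ matrices
$$K_0=MI-\mathbf 1\mathbf 1^\top\succ0,\qquad C_0=(M+\kappa)I-\mathbf 1\mathbf 1^\top/f(1).$$
For $T\subseteq[c]$ and $w_T=\mathbf 1_T\circ w$, let
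$$Q_T(w)=w^\top C_0w-w_T^\top K_0w_T=\kappa|w|^2+M|w-w_T|^2+(\mathbf 1\cdot w_T)^2-(\mathbf 1\cdot w)^2/f(1).$$
By Cauchy–Schwarz, the first three terms sum to at least $(\mathbf 1\cdot w)^2/f(|T|)$. Equality holds exactly on multiples of the positive vector $w^{(T)}$ with entries $1/(|T|+\kappa)$ on $T$ and $1/(M+\kappa)$ off $T$.

Thus $Q_T\ge0$, and its nonzero zeros are the multiples of $w^{(T)}$ when $|T|\in\{1,2\}$. Taking $T=\emptyset$ shows that $C_0\succ0$. For $|T|\in\{1,2\}$, stationarity shows that $C_0w^{(T)}$ is a positive multiple of $\mathbf 1_T$.

*Step 2: the remaining points.* Partition $[n]$ into $V_1=\{1\}\cup\{c+1,\dots,n-1\}$, $V_2=\{2,n\}$, and $V_b=\{b\}$ for $3\le b\le c$. Let $n_b=|V_b|$, and let $E$ have columns $\mathbf 1_{V_b}$. Pad $K_0$ with zeros and set
$$K=K_0+\sum_b\big((2n_b-1)\,\mathrm{diag}(\mathbf 1_{V_b})-\mathbf 1_{V_b}\mathbf 1_{V_b}^\top\big),\qquad C=C_0+\mathrm{diag}\big(n_b(n_b-1)\big).$$
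Both matrices are positive definite. Let $Z_0=EC^{-1/2}$. If $u$ has pattern $S$, and $w=C^{-1/2}v$ and $y=\mathbf 1_S\circ Ew$, then
$$q_{Z_0}(u,v)=|u-X^\top y|^2+Q_{S\cap[c]}(w)+\sum_bw_b^2\,r_b(r_b-1),\qquad r_b=|V_b\setminus S|.\tag{10}$$
So $Z_0\in\mathcal D$. A nonzero zero requires that $T=S\cap[c]$ has size $1$ or $2$, that $w$ is a multiple of $w^{(T)}$, and that every $r_b\le1$. Let $\mathcal S$ be the family of these sets $S$.

Take $w=w^{(T)}$ and $u=X^\top y$, so that $Xu=Ky$. The term $K_0$ contributes positively on $T$ and negatively on $[c]\setminus T$. Group $b$ contributes $w_b(n_b-1+r_b)$ on $V_b\cap S$ and $-w_b(n_b-1)$ on $V_b\setminus S$. Hence $Xu$ is positive on $S$ and negative off $S$. Negative multiples of $w^{(T)}$ give the wrong pattern. This proves (a).

*Step 3: the basis.* Write $\alpha_S=(Xu_S)_+$ and $w_S=C^{-1/2}v_S$. Stationarity in $v$ gives $E^\top\alpha_S=Cw_S$, so $v_S\cdot v_{S'}=w_S^\top E^\top\alpha_{S'}>0$. Also $\alpha_S\cdot\alpha_{S'}>0$, because $n_1\ge3$ and each pattern misses at most one point of $V_1$.

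Let $S_T=T\cup\{c+1,\dots,n\}$. Let $\mathcal B$ consist of all $S_T$ with $|T|\in\{1,2\}$, together with all $S_T\setminus\{l\}$ where $l>c$ lies in some $V_b$ with $b\in T$. Its size is $\binom{c+1}2+(n-c)c=N$.

Deleting $l$ from $S_T$ leaves $v_S$ unchanged and adds a positive multiple of $\epsilon_l=\mathbf 1_{V_b}-n_b\mathbf 1_{\{l\}}$ to $\alpha_S$. The vectors $\epsilon_l$ are independent and lie in $\ker E^\top$. For fixed $b$, the vectors $v_{S_T}$ with $T\ni b$ are independent, because the corresponding $\mathbf 1_T$ are. So the differences $G_{S_T\setminus\{l\}}-G_{S_T}$ are independent, and $E^\top$ annihilates them. The matrices $E^\top G_{S_T}$ are independent, because the $\mathbf 1_T\mathbf 1_T^\top$ are. This proves (b).

*Step 4: the perturbation.* With $U=S_{\{1,2\}}$, the patterns outside $\mathcal B$ are $U\setminus\{l,n\}$ for $c<l<n$, and
$$G_{U\setminus\{l,n\}}=G_{U\setminus\{l\}}+G_{U\setminus\{n\}}-G_U.$$
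The quantity in (c) is then $\Delta_{ln}(y_U)_l(y_U)_n$, whose last two factors are positive. Take $\Delta_{ln}=\Delta_{nl}=1$ for one such $l$ and $-1$ for the others, with all remaining entries zero.

*The case $c=1$.* Use $V_1=[n]$ and $K_0=C_0=0$. Identity (10) holds without its middle term. The family $\mathcal S$ consists of $S_\star=[n]$ and the $n$ sets $[n]\setminus\{l\}$, which form $\mathcal B$. Their activations are a common positive multiple of $(n-1)\mathbf 1$ and $n\mathbf 1_{[n]\setminus\{l\}}$, respectively. So $G_{S_\star}$ is the average of the $n$ independent basis elements. Taking $\Delta=\mathbf 1\mathbf 1^\top$ makes $\delta_S$ proportional to $|S|^2$, which gives (c). ∎

*Proof of Theorem 2.* Let $X(\tau)=(K+\tau\Delta)^{1/2}$, and let $\varsigma_S(\tau,Z)$ be the top singular value of $M_S(Z)$ for these inputs. By Lemma 6(a), for $S\in\mathcal S$ this value is simple and equal to $1$ at $(0,Z_0)$. So $\varsigma_S$, its singular vectors and $G_S$ extend smoothly to a neighborhood, with unchanged patterns. At $(0,Z_0)$ we have $\nabla_Z\varsigma_S=G_S$ and $\partial_\tau\varsigma_S=\delta_S$.

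By compactness, for nearby $(\tau,Z)$ the function $q_Z$ is positive on all unit pairs away from the $(u_S,v_S)$. Hence $Z\in\mathcal D$ whenever all $\varsigma_S\le1$, and its unit zeros are then the singular pairs with $\varsigma_S=1$.

By Lemma 6(b) and the implicit function theorem, there is a smooth curve $Z(\tau)$ through $Z_0$ on which $\varsigma_S=1$ for all $S\in\mathcal B$. Let $\dot\varsigma_S$ be the derivative along this curve at $0$. By Lemma 6(c), $\dot\varsigma_{S_\star}>0$, and $\dot\varsigma_S\le0$ for all other $S$.

Next, solve
$$Z^\star+t\,G_{S_\star}(\tau,Z^\star)=Y,\qquad \varsigma_{S_\star}(\tau,Z^\star)=1$$
for $(Z^\star,t)$ near $(Z_0,0)$, as a smooth function of $(\tau,Y)$ near $(0,Z_0)$. This is possible because the linearization $(\dot Z,\dot t)\mapsto(\dot Z+\dot tG_{S_\star},\langle G_{S_\star},\dot Z\rangle)$ is invertible. Along $Y=Z(\tau)$, differentiation at $0$ gives
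$$\dot t=\frac{\dot\varsigma_{S_\star}}{|G_{S_\star}|^2}>0,\qquad \frac{d}{d\tau}\varsigma_S(\tau,Z^\star)=\dot\varsigma_S-\dot t\,\langle G_S,G_{S_\star}\rangle<0\quad(S\ne S_\star).$$

Fix a small $\tau>0$ and take $X=X(\tau)$. For all $Y$ near $Z(\tau)$, we then have $t>0$ and $\varsigma_S(\tau,Z^\star)<1$ for $S\ne S_\star$. Thus $Z^\star\in\mathcal D$, and $q_{Z^\star}$ vanishes on a single ray, of pattern $S_\star$. By (1) and Fact 1, CP-NN has a unique solution, which has rank one.

Finally, apply Lemma 2 to $Z(\tau)$ and any $m$ patterns from $\mathcal B$, with sufficiently small neurons. This gives an open set of such labels with a smooth local minimum of width $m$ and positive definite Hessian. None of its neurons has pattern $S_\star$, so it is a trap. ∎
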